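\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Price of Ill-Conditioning in Covariance Estimation\\ from a Few Bits per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Ng showed that two bits per entry suffice to estimate a covariance matrix almost as well as the sample covariance in operator norm. The sample covariance has a second guarantee, which is needed when the estimate is inverted: $O(d/\eps^2)$ samples give $(1-\eps)\Sigma\preceq\widehat\Sigma\preceq(1+\eps)\Sigma$, however ill-conditioned $\Sigma$ is. We determine the cost of this guarantee for Gaussian samples quantized to $b$ bits per entry, allowing the quantizers to be redesigned after every sample. Let the variances be at most $1$ and let $\Sigma\succeq I/\kappa$. For threshold quantizers, the optimal sample size is $d\eps^{-2}(1+\kappa4^{-b})^2$ up to absolute constants. For arbitrary quantizers there is a phase transition near $\frac12\log_2d$ bits. Below it the same formula holds up to logarithmic factors, so two bits cost a factor of about $\kappa^2$. Above it the optimal sample size is $d\eps^{-2}(1+\min\{\kappa4^{-b},d\})^2$ up to logarithmic factors, and modulo quantizers remove the polynomial dependence on $\kappa$. The lower bounds come from a subspace of nearly proportional dimension in which any entrywise quantizer resolves only polylogarithmically many directions much below the usual quantization noise.
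\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent samples from $\mathcal N(0,\Sigma)$ in $\R^d$. Regression, whitening, portfolio selection and beamforming all use an estimate of $\Sigma$ through its inverse. The natural requirement for these tasks is a small \emph{relative error},
\begin{equation}\label{rel}
(1-\eps)\Sigma\preceq\widehat\Sigma\preceq(1+\eps)\Sigma .
\end{equation}
The sample covariance meets it with $n\asymp d/\eps^2$ for every $\Sigma$. We ask how many samples are needed when each entry $X_{ij}$ is seen only through a quantizer with $L=2^b$ levels.

\begin{definition}\label{def1}
An $L$-level quantizer is a measurable map from $\R$ to a set of $L$ symbols. It is a threshold quantizer if its level sets are intervals. An $L$-level scheme first draws a random seed independent of the data. For $i=1,\dots,n$ in turn, it chooses $L$-level quantizers $Q_{i1},\dots,Q_{id}$ as a function of the seed and of all outputs from earlier samples, and records $(Q_{ij}(X_{ij}))_{j\le d}$. It then computes $\widehat\Sigma$ from the seed and the outputs.
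\end{definition}

This allows any dither, known or unknown to the decoder, and unlimited feedback between samples. We work with the class
\[
\mathcal C_\kappa=\{\Sigma:\ \max_j\Sigma_{jj}\le1,\ \Sigma\succeq I/\kappa\}.
\]
Once the coordinates are scaled to comparable variances, $1/\kappa$ is of the order of the smallest eigenvalue of the correlation matrix. Let $n^*$ be the least $n$ for which some $L$-level scheme achieves \eqref{rel} with probability at least $2/3$ for every $\Sigma\in\mathcal C_\kappa$. Let $n^*_{\rm th}\ge n^*$ be the same quantity for schemes that use only threshold quantizers.

\subsection{Related Works}
Dirksen, Maly and Rauhut \cite{DMR} estimated a sub-Gaussian covariance matrix from two dithered sign bits per entry. Multi-bit and tuning-free variants followed in \cite{CNW,DM}. Our starting point is the paper of Chen and Ng \cite{CN}. Using a four-level quantizer, a triangular dither and a separate scale for each coordinate, they matched the effective-rank operator norm bound of the sample covariance up to logarithms.

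Conditioning enters as soon as such an estimate is inverted. For example, the non-asymptotic guarantee of Hill and Slawski \cite{HS} for regression from one-bit data requires $n\gtrsim d/\lambda_{\min}^2(\Sigma)$. Their lower bound concerns one fixed quantization protocol and a single predictor. Lower bounds for general encoders of separately held coordinates appear in \cite{HLPS,RYA}, but they concern absolute error. We know of no earlier lower bound for general quantizers that grows polynomially in $\kappa$.

Quantizers with disconnected cells have been studied as universal quantizers \cite{Bou} and as modulo analog-to-digital converters \cite{OTHSW}. Romanov and Ordentlich \cite{RO} estimate a spiked covariance matrix from modulo-reduced samples. The use of modular arithmetic to recover a linear combination of sources, without recovering the sources, goes back to \cite{KM,KP}.

\subsection{Two Questions Raised by the Estimator of \cite{CN}}
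\paragraph{Conditioning.} The coordinatewise scales of \cite{CN} remove the loss caused by unequal variances. They do not address the loss caused by nearly dependent coordinates. A dithered quantizer with step $\lambda$ adds noise of variance about $\lambda^2$ in every direction, including those in which the signal has variance $1/\kappa$. With two bits this leads to about $d\kappa^2/\eps^2$ samples for \eqref{rel}. Is this loss unavoidable?

\paragraph{Choice of Quantizer.} Chen and Ng end by comparing two dithered two-bit quantizers, and refrain from ranking them. More broadly, can any quantizer do substantially better than dithering? The additive noise picture cannot decide this, because it is false for some quantizers. In fixed dimension, Theorem \ref{fold} below uses two bits per entry and has only polylogarithmic dependence on $\kappa$.

\subsection{Our Contributions}
We answer both questions. For threshold quantizers we prove, with no logarithmic factors,
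\[
n^*_{\rm th}\asymp\frac d{\eps^2}\Big(1+\frac\kappa{L^2}\Big)^2 .
\]
For arbitrary quantizers we prove, up to powers of $\log(d\kappa)$,
\[
n^*\approx
\begin{cases}
\dfrac d{\eps^2}\Big(1+\dfrac\kappa{L^2}\Big)^2, & L^2\le cd/\log^5(d\kappa),\\[10pt]
\dfrac d{\eps^2}\Big(1+\min\Big\{\dfrac\kappa{L^2},\,d\Big\}\Big)^2, & L^2\ge d .
\end{cases}
\]
Below about $\frac12\log_2d$ bits, therefore, dithering without feedback is near-optimal among all schemes. Above that point the cost of ill-conditioning saturates at a factor of about $d^2$. We also locate the transition to within a constant number of bits (Remark \ref{transition}).

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_1$ for the $L^1$ norm of a function. The orthogonal projection onto a subspace $U$ is $P_U$. The symbols $C,c,C_1,c_0,\dots$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide only such constants. Throughout, $d\ge12$, $\kappa\ge2$, $L\ge3$ is an integer, $0<\eps\le\eps_0$ for a small absolute $\eps_0$, and
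\[
\ell=\log(d\kappa).
\]
We freely use Gaussian concentration, the bounds on extreme singular values of Gaussian matrices \cite{DS}, and the fact that empirical frequencies over a class of VC dimension $v$ have expected uniform error $O(\sqrt{v/n})$ \cite[Ch.~8]{Ver}.

\paragraph{Overview.} Section \ref{sec2} gives two schemes. Section \ref{sec3} states the main theorem, which Section \ref{sec4} proves. Section \ref{sec5} discusses its scope. Appendices A--D prove the lemmas.

\section{Two Quantization Schemes}\label{sec2}
\subsection{A Threshold Scheme}
We use two independent dithers, as in \cite{DMR}, with unevenly spaced thresholds that remove the clipping bias. The decoder is a median of means, analyzed through VC dimension as in \cite{Dep}.

\begin{theorem}\label{dither}
A threshold scheme without feedback achieves $n^*_{\rm th}\lesssim d\eps^{-2}(1+\kappa/L^2)^2$.
\end{theorem}
\begin{proof}
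Let $m=\lfloor(L-1)/2\rfloor\ge L/4$. For $z\in(0,1)$ put $t(z)=\tan(\pi(z-\frac12))$ and
\[
h_x(z)=t'(z)\big[\mathbf 1(t(z)<x)-\mathbf 1(t(z)<0)\big].
\]
The function $h_x$ has integral $x$ and total variation at most $2\pi(1+x^2)$. For $\tau$ uniform on $(0,1)$, set $\dot x=\frac1m\sum_{l=0}^{m-1}h_x((l+\tau)/m)$. This number is determined by comparing $x$ with $m$ thresholds, and
\[
\E\dot x=x,\qquad|\dot x-x|\le2\pi(1+x^2)/m .
\]
Apply this twice to each entry of a sample $X$, with independent dithers. This uses at most $2m+1\le L$ intervals and gives two vectors $\dot X,\dot X'$. Given $X$, the errors are independent and centered. Hence $\E\dot X\dot X'^\top=\Sigma$ and $\E\ip u{\dot X-X}^4\lesssim|u|^4/L^4$. It follows that
\[
\Var\big(\ip u{\dot X}\ip u{\dot X'}\big)\le\E\ip u{\dot X}^4\lesssim(1+\kappa/L^2)^2(u^\top\Sigma u)^2 .
\]
Form $K=Cd$ blocks of $C\eps^{-2}(1+\kappa/L^2)^2$ samples each, and let $S_l$ be the average of $\dot X\dot X'^\top$ over block $l$. For each $u$, Chebyshev's inequality gives probability at most $1/4$ to the event that $S_l$ belongs to
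\[
\mathcal B_u=\big\{S:\ (u^\top(S-\Sigma)u)^2>(\eps/3)^2(u^\top\Sigma u)^2\big\}.
\]
Any $q\ge d$ polynomials of degree at most four in $d$ variables have at most $(Cq/d)^d$ sign patterns \cite{War}. So $\{\mathcal B_u\}$ has VC dimension $O(d)$. With probability at least $2/3$, every $\mathcal B_u$ therefore contains fewer than $K/2$ of the $S_l$. On this event the median $\mu(u)$ of the numbers $u^\top S_lu$ satisfies
\[
|\mu(u)-u^\top\Sigma u|\le(\eps/3)\,u^\top\Sigma u\quad\text{for all }u .
\]
Return any $\widehat\Sigma\in\mathcal C_\kappa$ that satisfies this display in place of $\Sigma$. It obeys \eqref{rel}.
\end{proof}

\subsection{A Folding Scheme}
The second scheme measures one linear combination of the entries per sample, using the modular idea of \cite{KM,KP}. It finds the right scales by recursive preconditioning, a device from private estimation \cite{KLSU}.

\begin{theorem}\label{fold}
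$n^*\lesssim e^{4d/L^2}d^3(\eps^{-2}+\ell\log\ell)$.
\end{theorem}
\begin{proof}
Given $\omega\in\R^d$ and independent uniform dithers $\tau_j\in(0,1)$, record
\[
Y_j=\big\lfloor L\omega_jX_j/(2\pi)+\tau_j\big\rfloor\bmod L .
\]
Then $\frac{2\pi}L(Y_j+\frac12-\tau_j)\equiv\omega_jX_j+\xi_j\pmod{2\pi}$. The $\xi_j$ are uniform on $[-\pi/L,\pi/L]$ and independent of each other and of $X$. Put $\varrho=\sin(\pi/L)/(\pi/L)\ge e^{-2/L^2}$. The statistic
\[
Z=\varrho^{-d}\cos\Big(\frac{2\pi}L\sum_j\big(Y_j+\tfrac12-\tau_j\big)\Big)
\]
satisfies $\E Z=\exp(-\omega^\top\Sigma\omega/2)$ and $|Z|\le e^{2d/L^2}$.

Suppose that a matrix $P\succeq\Sigma$ is known, and let $H=P^{-1/2}\Sigma P^{-1/2}\preceq I$. Fix a function $\psi$ on $\R$ with bounded first and second derivatives that equals $-2\log x$ on $[e^{-1/2},1]$. For a unit vector $u$, take $\omega=P^{-1/2}u$, average $Z$ over $q$ fresh samples, and apply $\psi$. Write $\sigma^2=e^{4d/L^2}/q$. By Taylor's formula and Hoeffding's inequality, the result estimates $u^\top Hu$ with bias $O(\sigma^2)$, and its centered version has sub-Gaussian norm $O(\sigma)$.

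Do this for the $d^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. Polarization gives a symmetric $\widehat H$ with independent entries on and above the diagonal. By the norm bound for such matrices \cite[Sec.~4.4]{Ver}, with probability at least $1-2e^{-x}$,
\[
\|\widehat H-H\|\lesssim\sigma\sqrt{d+x}+d\sigma^2 .
\]
So accuracy $\gamma\le1$ costs $Ce^{4d/L^2}d^2(d+x)/\gamma^2$ samples.

With $\gamma=1/8$, the update $P'=P^{1/2}(\widehat H+I/8)P^{1/2}$ satisfies $\Sigma\preceq P'\preceq\Sigma+P/4$. Start at $P=dI$ and make $T=\lceil\ell\rceil$ updates with $x=\log(12T)$, stopping if positive definiteness fails. With probability at least $5/6$ this yields
\[
\Sigma\preceq P\preceq\tfrac43\Sigma+4^{-T}dI\preceq3\Sigma .
\]
Run one more stage with $\gamma=\eps/3$ and $x=3$, and return $P^{1/2}\widehat HP^{1/2}$.
\end{proof}

\section{Optimal Sample Complexity and a Phase Transition}\label{sec3}
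Our main result shows that these two schemes are essentially the best possible.

\begin{theorem}\label{main}
Let $F(x)=d\eps^{-2}(1+x)^2$.
\begin{itemize}
\item[(i)] $n^*_{\rm th}\asymp F(\kappa/L^2)$.
\item[(ii)] If $L^2\le cd/\ell^5$, then $\ell^{-22}F(\kappa/L^2)\lesssim n^*\lesssim F(\kappa/L^2)$.
\item[(iii)] If $L^2\ge d$, then
\[
\ell^{-7}F\big(\min\{\kappa/L^2,d\}\big)\lesssim n^*\lesssim\ell^2F\big(\min\{\kappa/L^2,d\}\big).
\]
The lower bound here holds for every $L$.
\item[(iv)] If $L^2\le cd/\log\kappa$, then $n^*\gtrsim d\kappa^2/(\eps^2L^6\log^3\kappa)$.
\end{itemize}
All lower bounds hold already for matrices with unit diagonal and $I/\kappa\preceq\Sigma\preceq2I$.
\end{theorem}

\begin{proof}[A Proof Sketch for Theorem \ref{main}]
The upper bounds follow from Theorems \ref{dither} and \ref{fold}. For the lower bounds, we let two halves of $X$ nearly agree on a $k$-dimensional subspace and hide the parameter in their small difference. The information about the parameter is controlled by the smoothness of a projection of a Gaussian vector, conditioned on its quantized entries.

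The subspace is known to the scheme, and Theorem \ref{fold} shows that the scheme can destroy this smoothness in a direction of its choice. We construct a subspace for which it can do so in only $O(\ell^2)$ directions. We first handle a block of polylogarithmic size by Fourier analysis. We then mix many blocks by a random matrix, which keeps the exceptional dimension of the same order. When $L^2\ll d$, a third layer smooths the exceptional directions too.
\end{proof}

\begin{rem}[Two Bits]
For $L=4$ and $\kappa\le e^{cd}$, parts (i) and (iv) give
\[
\frac{d\kappa^2}{\eps^2\log^3\kappa}\lesssim n^*\lesssim\frac{d\kappa^2}{\eps^2}.
\]
The agreement with the sample covariance proved in \cite{CN} thus cannot be extended to relative error by any scheme in Definition \ref{def1}.
\end{rem}

\begin{rem}[Location of the Transition]\label{transition}
Fix $\eps$ and let $L$ depend on $d$. Then $n^*$ is bounded by a polynomial in $d$ and $\log\kappa$ if and only if
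\[
b\ge\tfrac12\log_2(d/\log d)-O(1).
\]
Sufficiency is Theorem \ref{fold}. For necessity, take $\log\kappa=cd/L^2$ in (iv), which gives $n^*\gtrsim e^{2cd/L^2}/d^2$.
\end{rem}

\begin{rem}[Matching the Sample Covariance]
By (i), $\frac12\log_2\kappa+O(1)$ bits per entry suffice for $n\asymp d/\eps^2$. By (iii), $\frac12\log_2\kappa-O(\log\ell)$ bits are necessary when $d\gg\ell^{7/2}$.
\end{rem}

\section{The Proof of Main Theorem}\label{sec4}
A \emph{design} in $\R^k$ is a random vector $W=AG+N$. Here $A\in\R^{k\times m}$, $G\sim\mathcal N(0,I_m)$, and $N$ is an independent centered Gaussian vector with nonsingular covariance. Its \emph{size} is $m$. It has \emph{scale} $a$ if $\|A\|\le a$ and $\|\Cov N\|\le a^2/\kappa$. Different designs and copies of a design are always taken independent. Under sums, sizes add and squared scales add. Under direct sums, sizes add and the scale is the maximum. When we specify only $A$, we mean that $\Cov N=I/\kappa$.

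Given $L$-level quantizers $Q=(Q_1,\dots,Q_m)$, put $Y=(Q_j(G_j))_j$. Let $g_Y$ be the conditional density of $W$ given $Y$, and define
\[
s=\nabla\log g_Y(W),\qquad\beta_p(v)=\big(\E|\ip sv|^p\big)^{1/p}.
\]
In particular, $\beta_1(v)=\E\|\partial_vg_Y\|_1$. We use the same notation for other side information $Y$ with $(G,Y)$ independent of $N$. Different copies of a design may carry different quantizers.

The first lemma collects known rules for scores. Part (c) is a directional form of an inequality of Bobkov \cite{Bob}.

\begin{lem}\label{score}
\begin{itemize}
\item[(a)] A sum of two designs satisfies $\beta_p(v_1+v_2)\le\beta_p^{(1)}(v_1)+\beta_p^{(2)}(v_2)$. The score of a direct sum consists of the independent centered scores of its parts.
\item[(b)] Replacing $Y$ by a function of $Y$ does not increase $\beta_p$. If $\Cov N=I/\kappa$, then $\beta_4(v)\le2\sqrt\kappa\,|v|$.
\item[(c)] A sum of five designs satisfies $\beta_4(v)\le2\max_{i\le5}\beta_1^{(i)}(v)$.
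\end{itemize}
\end{lem}

The second lemma turns a smooth design into a lower bound.

\begin{lem}\label{reduce}
Let a design in $\R^k$ have scale $a$ and size $m$, where $2(m+k)\le d$. Suppose that for every $Q$ there is an orthonormal basis $v_1,\dots,v_k$ with
\[
\sum_{i=1}^k\min\{a^2\beta_4(v_i)^2,\kappa\}\le\mathcal M .
\]
Then $n^*\gtrsim k^3\kappa^2/(\eps^2\mathcal M^2)$. If the hypothesis holds only for threshold quantizers, the conclusion holds for $n^*_{\rm th}$.
\end{lem}

For a standard normal scalar $G$ with side information $Y$, put
\[
\rho(u)=\E\big|\E[e^{\mathrm iuG}\mid Y]\big|^2 .
\]
This measures how well $Y$ reveals the phase of $G$ at frequency $u$.

\begin{lem}\label{scalar}
Let $Y=Q(G)$ for an $L$-level quantizer $Q$.
\begin{itemize}
\item[(a)] $1-\rho(u)\ge c_0\min\{u^2,1\}/L^2$ for all $u$, where $c_0\in(0,1]$.
\item[(b)] For $D\ge2$ there is a family $\mathcal F$, independent of $Q$, of at most $\exp(C_1\log^2D)$ subsets of $\R$, each of measure at most $8L$, with the following property. Some $S\in\mathcal F$ contains every point within $0.01$ of $\{u:|u|\le D^4,\ \rho(u)\ge1/2\}$.
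\item[(c)] There is side information $Y'$ that includes $Y$ and satisfies $\E\Var(G\mid Y')\le L^{-2}$, and whose function $\rho$ obeys $1-\rho(u)\gtrsim\min\{u^2,1\}/(L^2\log L)$ for all $u$.
\end{itemize}
\end{lem}

The last lemma passes from frequencies to smoothness. Products of one-dimensional Fourier coefficients play a similar role in the study of leakage from linear secret sharing \cite{BDIR}.

\begin{lem}\label{fourier}
Let $W=AG+N\in\R^k$, where $\Cov N=I/\kappa$ and $A$ has columns $a_j$. Let $Y=(Y_j)$, where the pairs $(G_j,Y_j)$ are independent and have functions $\rho_j$. Let $D\ge\max\{C,k,\|A\|,\kappa\}$ and $R\ge1$, and let $e$ be a unit vector. Suppose that
\[
\prod_j\rho_j(\ip{a_j}\omega)\le D^{-24k}\quad\text{whenever }|\omega|\le D^3\text{ and }|\ip\omega e|\ge R .
\]
Then $\beta_1(e)\lesssim R$.
\end{lem}

\begin{proof}[The proof of Theorem \ref{main}]
Only the lower bounds remain. Lemma \ref{reduce} with $m=0$, $k=\lfloor d/2\rfloor$ and $\mathcal M=k\kappa$ gives
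\begin{equation}\label{trivial}
n^*\gtrsim d/\eps^2 .
\end{equation}
This proves all claims when $L^2>\kappa$. From now on $L^2\le\kappa$.

\subsubsection*{Step 1: Parts (i) and (iv)}
Take the scalar design with $A=1$ and a threshold quantizer. The normal density, set to zero outside an interval, has total variation at most $2/\sqrt{2\pi}$. Convolution does not increase total variation, so $\beta_1(1)\le L$. A sum of five copies has $\beta_4(1)\le2L$. Take the direct sum of $k=\lfloor d/12\rfloor$ such sums. In the coordinate basis, Lemma \ref{reduce} applies with $\mathcal M=20kL^2$. This proves (i).

For (iv), put $D=C\kappa$ and $M=\lceil24c_0^{-1}L^2\log D\rceil$. Then $M\le D^2$ and $M\asymp L^2\log\kappa$. Take the scalar design with $A=(1,\dots,1)\in\R^{1\times M}$. For arbitrary quantizers and $|\omega|\ge1$, Lemma \ref{scalar}(a) gives $\prod_j\rho_j(\omega)\le D^{-24}$. Hence $\beta_1(1)\lesssim1$ by Lemma \ref{fourier}. Again add five copies, and take a direct sum of $k=\lfloor d/(10M+2)\rfloor\ge1$ such sums. Now $\mathcal M\lesssim kM$, so $n^*\gtrsim d\kappa^2/(\eps^2M^3)$, as claimed.

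\subsubsection*{Step 2: A Short Block with Few Exceptional Directions}
We may assume $d\ge C\ell^3$ with $C$ as large as needed. In (ii) this follows from the hypothesis, and in (iii) the opposite case follows from \eqref{trivial}. In particular, $d$ and $\ell$ exceed any fixed constant. Put
\[
D=d\kappa,\qquad r_0=\lceil4C_1\ell^2\rceil,\qquad h=20r_0,\qquad M=\lceil70h\ell\rceil\le d .
\]
Let $\mathcal F$ be the family in Lemma \ref{scalar}(b). Let $\Omega$ be a $1/D$-net of the ball of radius $D^3$ in $\R^h$, with at most $D^{5h}$ points. Draw $A_0\in\R^{h\times M}$ with independent standard Gaussian columns $a_j$.

\smallskip\noindent{\it 2.1) Choosing the matrix.}
Given $S_1,\dots,S_M\in\mathcal F$, call $\omega\in\Omega$ \emph{heavy} if $\ip{a_j}\omega\in S_j$ for at least $M/2$ indices $j$. Call a sequence \emph{separated} if each term is at distance at least $120L$ from the linear span of its predecessors. We rule out long separated sequences of heavy points. This adapts the linear independence argument for list decoding of random linear codes \cite{ZP}.

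Fix the sets $S_j$ and a separated sequence $\omega_1,\dots,\omega_{r_0}$ in $\Omega$. Condition on $A_0^\top\omega_1,\dots,A_0^\top\omega_{i-1}$. The variables $\ip{a_j}{\omega_i}$ are then independent Gaussians with standard deviation at least $120L$. Each lies in its set $S_j$ with probability at most $8/(120\sqrt{2\pi})<1/30$. So $\omega_i$ is heavy with conditional probability at most $2^M30^{-M/2}\le e^{-M}$. A union bound over the sets and the sequences gives total probability at most
\[
\exp\big(C_1\ell^2M+5h\ell r_0-Mr_0\big)\le e^{-Mr_0/2}.
\]
We can therefore fix $A_0$ with $\|A_0\|\le3\sqrt M\le D/100$ such that no choice of the sets admits a separated sequence of $r_0$ heavy points.

\smallskip\noindent{\it 2.2) Bounding the score.}
Now let $Q$ be arbitrary, and choose $S_j$ for $Q_j$ by Lemma \ref{scalar}(b). A maximal separated sequence of heavy points spans a subspace $U_0$ of dimension less than $r_0$. Every heavy point is at distance less than $120L$ from $U_0$.

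Let $e\perp U_0$ be a unit vector, and suppose that $|\omega|\le D^3$ and $|\ip\omega e|\ge121L$. A nearest net point $\omega'$ is not heavy, and $|\ip{a_j}{\omega-\omega'}|\le0.01$ for all $j$. Thus $\rho_j(\ip{a_j}\omega)<1/2$ for more than $M/2$ indices, and
\[
\prod_j\rho_j(\ip{a_j}\omega)\le2^{-M/2}\le D^{-24h}.
\]
Lemma \ref{fourier} gives $\beta_1(e)\lesssim L$ for the design with matrix $A_0$.

Call the sum of five copies of this design a \emph{block}. A block has size $5M$ and squared scale $O(\ell^3)$. By Lemma \ref{score}(c), for every $Q$ it satisfies $\beta_2(v)\lesssim L|v|$ on the orthogonal complement of some subspace of dimension $5r_0=h/4$.

\subsubsection*{Step 3: Mixing the Blocks, and Part (iii)}
Let $k$ be a multiple of $h$. Let $W_1$ and $W_2$ each be a direct sum of $k/h$ blocks. Let $\mathcal U$ consist of the subspaces of $\R^k$ formed by choosing an $h/4$-dimensional subspace in each block. By Lemma \ref{score}(a), $\beta_2^2$ is additive over direct sums. So for every $Q$ there are $U_1,U_2\in\mathcal U$ with
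\begin{equation}\label{blocks}
\beta_2^{(i)}(v)\lesssim L|v|\quad\text{for }v\perp U_i,\quad i=1,2 .
\end{equation}

\smallskip\noindent{\it 3.1) Choosing the mixing matrix.}
Put $r=2400h\asymp\ell^2$. We claim that some invertible $O\in\R^{k\times k}$ with $\|O\|\le3$ has the following property. For all $U_1,U_2\in\mathcal U$, fewer than $r$ of the $k/4$ singular values of
\begin{equation}\label{map}
P_{U_1}O:\ U_2^\perp\longrightarrow U_1
\end{equation}
are at most $0.1$.

Let $O$ have independent $\mathcal N(0,1/k)$ entries. For fixed $U_1,U_2$, the map \eqref{map} is a Gaussian matrix of size $\frac k4\times\frac{3k}4$, with singular values $\sigma_i$. The function
\[
f=\Big(\sum_i(0.3-\sigma_i)_+^2\Big)^{1/2}
\]
is $1$-Lipschitz in Frobenius norm, by Mirsky's inequality. It vanishes with probability at least $1/2$, since $(\sqrt3-1)/2>0.3$ and $k$ is large. If $r$ singular values are at most $0.2$, then $f\ge0.1\sqrt r$. By Gaussian concentration, this has probability at most $e^{-kr/200}=e^{-12hk}$.

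In one block, the projections of rank $h/4$ have a $0.01$-net in operator norm with at most $201^{h^2}$ elements. The pairs $(P_{U_1},P_{U_2})$ therefore have a net with at most $201^{2hk}\le e^{11hk}$ elements. With positive probability, $O$ is invertible, $\|O\|\le3$, and each pair in this net has fewer than $r$ singular values at most $0.2$. Passing to an arbitrary pair changes $P_{U_1}OP_{U_2^\perp}$ by at most $0.06$ in norm. The claim follows.

\smallskip\noindent{\it 3.2) Bounding the score.}
Define the design
\[
V=W_1+OW_2 .
\]
It has size $O(k\ell)$ and squared scale $O(\ell^3)$. Given $Q$, let $U\subseteq U_1$ be spanned by the left singular vectors of \eqref{map} with singular values at most $0.1$. For $v\perp U$, we can solve $P_{U_1}Ov_2=P_{U_1}v$ with $v_2\perp U_2$ and $|v_2|\le10|v|$. Then $v_1=v-Ov_2$ is orthogonal to $U_1$, and $|v_1|\le31|v|$. The score of $OW_2$ in direction $Ov_2$ equals that of $W_2$ in direction $v_2$. Lemma \ref{score}(a) and \eqref{blocks} now show that $V$ satisfies
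\begin{equation}\label{key}
\beta_1(v)\le\beta_2(v)\le C_2L|v|\quad\text{for }v\perp U,\qquad\dim U\le r .
\end{equation}

Add five copies of $V$. The sum has $\beta_4(v)\lesssim L|v|$ on a subspace of codimension at most $5r$. Since $d\ge C\ell^3$, we can choose $k\asymp d/\ell$ so that Lemma \ref{reduce} applies. A basis adapted to this subspace gives
\[
\mathcal M\lesssim k\ell^3L^2+\ell^2\kappa\asymp\ell^2(dL^2+\kappa),
\qquad
n^*\gtrsim\frac{d^3\kappa^2}{\eps^2\ell^7(dL^2+\kappa)^2}.
\]
This is the lower bound in (iii).

\subsubsection*{Step 4: Smoothing the Exceptional Directions, and Part (ii)}
Now take $k\asymp d/\ell^2$, again a multiple of $h$, with a small implied constant. The hypothesis of (ii) ensures $k\ge CL^2\ell^3$. Let $V$ be the design from Step 3 for this $k$.

Put $m'=\lceil k\ell\rceil$. Fix $B\in\R^{k\times m'}$, with columns $b_j$, such that $\|B\|\le3\sqrt{m'}$ and, for every $\omega$,
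\begin{equation}\label{spread}
|\ip{b_j}\omega|\ge|\omega|/2\quad\text{for at least }m'/2\text{ indices }j .
\end{equation}
A standard Gaussian matrix works with positive probability. Indeed, each inequality has probability above $0.6$, slabs have VC dimension $O(k)$, and $\ell$ is large. Define
\[
W'=\theta BG'+N',\qquad\theta=c_1/\sqrt{m'k},\qquad\Cov N'=I/\kappa ,
\]
where $c_1=\min\{1/3,1/(6C_2)\}$. This design has scale $1$.

\smallskip\noindent{\it 4.1) One copy of $V+W'$ is close to smooth.}
Fix all quantizers. Let $Y$ be the output belonging to $V$, and let $U$ be as in \eqref{key}. Give each coordinate of $G'$, independently, the side information of Lemma \ref{scalar}(c), and call the result $Y'$. The vector $Z=\theta B(G'-\E[G'\mid Y'])$ satisfies
\[
\E|Z|^2\le\theta^2\|B\|_F^2/L^2\le9c_1^2/L^2 .
\]
Let $\pi$ and $\pi^\circ$ be the conditional densities, given $(Y,Y')$, of $V+W'$ and $V+W'-P_{U^\perp}Z$. By \eqref{key}, shifting $V$ by a fixed $v\perp U$ changes its conditional density by at most $C_2L|v|$ in expected $L^1$ norm. Since $(V,Y)$ is independent of $(W',Z,Y')$,
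\begin{equation}\label{half}
\E\|\pi-\pi^\circ\|_1\le C_2L\,\E|Z|\le\tfrac12 .
\end{equation}

Next we bound the derivatives of $\pi^\circ$. We have
\[
V+W'-P_{U^\perp}Z=V+P_UW'+P_{U^\perp}\big(\theta B\,\E[G'\mid Y']+N'\big),
\]
and the three summands are independent given $(Y,Y')$. A derivative along $U^\perp$ can be placed on $V$ and bounded by \eqref{key}. A derivative along $U$ can be placed on $P_UW'$, which is a design in $U$. For $\omega\in U$, Lemma \ref{scalar}(c) and \eqref{spread} give
\[
\prod_j\rho_j(\theta\ip{b_j}\omega)
\le\exp\Big(-\frac{cm'\min\{\theta^2|\omega|^2,1\}}{L^2\ell}\Big)
\le\exp\Big(-c'\min\Big\{\frac{|\omega|^2}{kL^2\ell},\frac k{L^2}\Big\}\Big).
\]
This is at most $D^{-24r}$ when $|\omega|\ge C\sqrt kL\ell^2$, because $r\ell\asymp\ell^3$ and $k\ge CL^2\ell^3$. Lemma \ref{fourier}, applied in $U$, therefore gives
\begin{equation}\label{smooth}
\E\|\partial_e\pi^\circ\|_1\lesssim\sqrt kL\ell^2\quad\text{for every unit }e\in\R^k .
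\end{equation}

\smallskip\noindent{\it 4.2) A sum of copies is smooth.}
Add $T=\lceil\ell\rceil+1$ copies of $V+W'$. Write $\pi_i=\pi_i^\circ+\nu_i$ for the decomposition of copy $i$. Then
\[
\pi_1*\dots*\pi_T=\sum_{i<T}\nu_1*\dots*\nu_{i-1}*\pi_i^\circ*\pi_{i+1}*\dots*\pi_T+\nu_1*\dots*\nu_{T-1}*\pi_T .
\]
Differentiate $\pi_i^\circ$ in the $i$th term. In the last term use $\|\partial_e\pi_T\|_1\le\sqrt\kappa$, which holds because of $N'$. Independence of the copies, \eqref{half} and \eqref{smooth} give
\[
\beta_1(e)\lesssim\sum_{i<T}2^{1-i}\sqrt kL\ell^2+2^{1-T}\sqrt\kappa\lesssim\sqrt kL\ell^2 .
\]
By Lemma \ref{score}(b), this bound survives removal of the extra side information. The sum also inherits \eqref{key} from its first copy of $V$.

\smallskip\noindent{\it 4.3) Combining the bounds.}
Finally, add five such sums. The result has size $O(k\ell^2)$ and squared scale $O(\ell^4)$. For every $Q$, it satisfies $\beta_4(e)\lesssim\sqrt kL\ell^2$ for all unit $e$, and $\beta_4(e)\lesssim L$ for unit $e$ in a subspace of codimension at most $5r$. Lemma \ref{reduce} applies with
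\[
\mathcal M\lesssim\ell^4\big(kL^2+r\,kL^2\ell^4\big)\lesssim kL^2\ell^{10}.
\]
Hence $n^*\gtrsim k\kappa^2/(\eps^2L^4\ell^{20})\asymp d\kappa^2/(\eps^2L^4\ell^{22})$, which proves (ii).
\end{proof}

\section{Concluding Remarks}\label{sec5}
Two bits per entry cost almost nothing in operator norm, but in high dimension they cost a factor of about $\kappa^2$ in relative error. Feedback and general quantizer cells do not remove this loss until the bit depth approaches $\frac12\log_2d$.

\paragraph{Other Losses and Distributions.} Suppose that \eqref{rel} is replaced by $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F\le\eps$, the loss that governs learning a Gaussian in total variation. The upper bounds apply with $\eps/\sqrt d$ in place of $\eps$, and Appendix B applies with $\eps/\sqrt k$. Parts (i)--(iii) then hold with $F$ multiplied by $d$ and with different powers of $\ell$. The proof of Theorem \ref{dither} uses only moment bounds, so it also covers the $K$-sub-Gaussian vectors of \cite{CN}, with a constant depending on $K$.

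\paragraph{Scope of the Model.} Definition \ref{def1} limits the resolution of each measurement. It excludes encoders that store unquantized samples, and in particular the offline choice of scales in \cite{CN}. A constraint on the average bit rate is much weaker. An encoder may then spend $O(\log\kappa)$ bits per entry on a fraction of the samples, and by Theorem \ref{dither} it loses only a factor $O(\log\kappa)$.

\paragraph{Open Questions.} We have not optimized the powers of $\ell$, and our bounds need not match in the window $cd/\ell^5<L^2<d$. The decoder in Theorem \ref{dither} is not claimed to be efficient. It would also be interesting to allow feedback between the entries of a single sample.

\subsection*{Appendix A: The Proof of Lemma \ref{score}}
Suppose that an integrable variable $\zeta$ satisfies
\[
\E\,\partial_v\psi(W,Y)=-\E\,\zeta\psi(W,Y)
\]
for all test functions $\psi$, where the derivative acts on the first argument. Then $\ip sv=\E[\zeta\mid W,Y]$, so $\beta_p(v)^p\le\E|\zeta|^p$. For sums, take $\zeta=\ip{s_1}{v_1}+\ip{s_2}{v_2}$. For direct sums, the conditional density factorizes. For (b), take the score of the finer side information, or $\zeta=-\kappa\ip Nv$.

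For (c) we follow \cite{Bob}. Let $|v|=1$. Given $Y_i$ and the component of $W_i$ orthogonal to $v$, the variable $\ip{W_i}v$ has a density whose expected total variation is $\beta_1^{(i)}(v)$. Decompose its superlevel sets into intervals. This writes the density as a mixture of uniform laws, on intervals of random length $l_i$ with $\E(2/l_i)=\beta_1^{(i)}(v)$.

Condition also on these five intervals, and let $f$ be the density of the sum of the five uniform variables. Its support has length $\sum_il_i$. At a small distance $x$ from either endpoint, it equals $x^4/(24\prod_il_i)$. By Brunn's concavity principle, $f^{1/4}$ is concave on its support. Thus $|(f^{1/4})'|^4\le1/(24\prod_il_i)$, and
\[
\int\frac{|f'|^4}{f^3}=256\int|(f^{1/4})'|^4\le\frac23\sum_i\prod_{j\ne i}\frac2{l_j}.
\]
Take $\zeta=f'/f$, evaluated at the sum. The $l_i$ are independent, so $\beta_4(v)^4\le\frac{10}3\max_i\beta_1^{(i)}(v)^4$. \qed

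\subsection*{Appendix B: The Proof of Lemma \ref{reduce}}
We bound the trace of the Fisher information and apply the van Trees inequality, as in \cite{BHO}. Splitting a second derivative between two factors is an idea from \cite{LT}.

\smallskip\noindent{\it Normalization.}
Put $t=1/\kappa\le1/2$ and divide the design by $\sqrt2a$. Its matrix $A'$ now satisfies $A'A'^\top\preceq(1-t)I$, and its noise covariance is at most $tI/2$. Add a design with matrix $((1-t)I-A'A'^\top)^{1/2}$, choosing its noise so that the total noise covariance is $tI$. We obtain a design $W=AG+N$ of size $m+k$ with
\[
AA^\top=(1-t)I,\qquad W\sim\mathcal N(0,I_k).
\]
By Lemma \ref{score}(a),(b) and Minkowski's inequality, its score satisfies $(\E|s|^4)^{1/2}\lesssim\mathcal M$ for every admissible $Q$.

Let $f(y\mid w)=\mathbb P(Y=y\mid W=w)$. This function is smooth with bounded derivatives, since $\Cov(G\mid W)=I-A^\top A\succeq tI$. By Bayes' formula, $\tilde s:=\nabla_w\log f(Y\mid W)=s+W$. Also $\E[s\mid W]=-W$. Hence
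\begin{equation}\label{four}
\E|\tilde s|^4\le16\,\E|s|^4\lesssim\mathcal M^2 .
\end{equation}

\smallskip\noindent{\it The hard family.}
For symmetric $\Theta\in\R^{k\times k}$ with $\|\Theta\|\le1/2$, put $\Gamma=(1-t)I+t\Theta$ and
\[
\Sigma_\Theta=\begin{pmatrix}I&A^\top\Gamma A\\A^\top\Gamma A&I\end{pmatrix}\oplus I_{d-2(m+k)} .
\]
Since $\|\Gamma\|<1$, this matrix has unit diagonal and $tI\preceq\Sigma_\Theta\preceq2I$. Its first two blocks can be sampled as follows. Draw jointly Gaussian standard vectors $W_1,W_2$ with cross-covariance $\Gamma$. Then draw block $i$ from the law of $G$ given $W=W_i$, independently for $i=1,2$. The remaining coordinates carry no information.

For fixed quantizers, the outputs have probabilities
\[
p_\Theta(y_1,y_2)=\E f_1(y_1\mid W_1)f_2(y_2\mid W_2).
\]
The Gaussian density $\phi_\Gamma$ of $(W_1,W_2)$ satisfies $\partial\phi_\Gamma/\partial\Gamma_{ij}=\partial^2\phi_\Gamma/\partial w_{1i}\partial w_{2j}$. Integrating by parts shows that $\nabla_\Theta\log p_\Theta$ is the symmetric part of $t\,\E[\tilde s_1\tilde s_2^\top\mid Y_1,Y_2]$. Here the gradient is taken among symmetric matrices with the Frobenius inner product. By Jensen's inequality, the Cauchy--Schwarz inequality and \eqref{four}, the trace of the Fisher information is at most
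\[
t^2\,\E|\tilde s_1|^2|\tilde s_2|^2\lesssim t^2\mathcal M^2 .
\]
Given the seed, the scores of successive samples are martingale differences. So for any scheme the trace from $n$ samples is at most $Cnt^2\mathcal M^2$.

\smallskip\noindent{\it Recovering $\Theta$.}
For $H=[A,-A,0]\in\R^{k\times d}$ we have
\[
H\Sigma_\Theta H^\top=2t(1-t)(2-t)I-2t(1-t)^2\Theta,
\qquad\|H\Sigma_\Theta H^\top\|\le5t(1-t).
\]
Replace $\Sigma_\Theta$ by $\widehat\Sigma$ in the identity and solve for $\widehat\Theta$. On the event \eqref{rel}, this gives $\|\widehat\Theta-\Theta\|_F\le5\eps\sqrt k$.

Restrict to $\|\Theta\|\le K\eps$, where $K$ is an absolute constant chosen below and $\eps_0\le1/(2K)$. Repeat the scheme $J$ times. Select an output within $10\eps\sqrt k$ of a majority of the outputs, if there is one, and any output otherwise. Project it in Frobenius norm onto the parameter set. For $J$ depending only on $K$, the resulting estimator satisfies
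\begin{equation}\label{risk}
\E\|\widehat\Theta-\Theta\|_F^2\le k\eps^2(225+4K^2e^{-cJ})\le226k\eps^2 .
\end{equation}

\smallskip\noindent{\it The prior.}
Let $\gamma$ be the standard Gaussian density on the space of symmetric matrices, whose dimension is $p=k(k+1)/2$. It gives mass at least $1/2$ to $\{\|Z\|\le C_3\sqrt k\}$. The cutoff $\chi(Z)=\min\{1,(C_3\sqrt k+1-\|Z\|)_+\}$ is $1$-Lipschitz in Frobenius norm. So the density $q\propto\chi^2\gamma$ has Fisher information $4\int|\nabla\sqrt q|^2\lesssim k^2$. Dilate it by the factor $K\eps/((C_3+1)\sqrt k)$. This gives a prior on $\{\|\Theta\|\le K\eps\}$ with Fisher information at most $Ck^3/(K\eps)^2$.

The van Trees inequality \cite{GL} bounds the Bayes squared error from below by $p^2$ divided by the sum of the traces of the data and prior Fisher informations. Together with \eqref{risk}, it gives
\[
226k\eps^2\ge\frac{k^4/4}{CJnt^2\mathcal M^2+Ck^3/(K\eps)^2}.
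\]
For $K$ large enough, this forces $nt^2\mathcal M^2\gtrsim k^3/\eps^2$. \qed

\subsection*{Appendix C: The Proof of Lemma \ref{scalar}}
Let $\widetilde G$ be a conditionally independent copy of $G$ given the side information, and put $\zeta=G-\widetilde G$. Then $\rho(u)=\E\cos(u\zeta)$, and $\E\zeta^2$ is twice the expected conditional variance of $G$.

\smallskip\noindent(a) Let $u\ne0$. For suitable phases $\vartheta_y$,
\[
\rho(u)\le\E\big|\E[e^{\mathrm iuG}\mid Y]\big|=\E\cos(uG-\vartheta_Y).
\]
The density of $uG$ modulo $2\pi$ is at most $C/\min\{|u|,1\}$. With probability at least $1/2$, its distance from all $L$ phases is therefore at least $c\min\{|u|,1\}/L$. This proves (a).

\smallskip\noindent(b) Given an output of probability $p_y$, the conditional density of $G$ is at most $1/(\sqrt{2\pi}p_y)$. Plancherel's identity thus gives $\int\rho\le\sqrt{2\pi}L$. Also, $\rho$ is $2$-Lipschitz because $\E|\zeta|\le2$.

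Consider the grid $\frac1{100}\mathbb Z\cap[-2D^4,2D^4]$. We use Maurey's sampling argument. By Hoeffding's inequality and a union bound, there are $q\lesssim\log D$ numbers $\zeta_i$ such that $\frac1q\sum_i\cos(u\zeta_i)$ is within $0.02$ of $\rho(u)$ on the grid. Reducing $\zeta_i$ modulo $200\pi$ does not change these values. Rounding it to a multiple of $1/(200D^4)$ changes them by at most $0.01$. So $\rho$ is within $0.03$, on the grid, of a function $\tilde\rho$ from a fixed family of size at most $(CD^4)^q$.

Let $S$ consist of the points within $0.015$ of a grid point at which $\tilde\rho\ge0.45$. If $|u|\le D^4$ and $\rho(u)\ge1/2$, then $\tilde\rho\ge0.46$ at a nearest grid point. Hence $[u-0.01,u+0.01]\subseteq S$. Conversely, $\rho\ge0.39$ on $S$, so $S$ has measure at most $8L$. Let $\mathcal F$ consist of all sets that arise in this way.

\smallskip\noindent(c) Let $O_\lambda=\lambda G+G_0$, where $\lambda\ge0$ and $G_0$ is an independent standard normal variable. Put $\sigma^2(\lambda)=\E\Var(G\mid Y,O_\lambda)$. This is a finite average of minimum mean square errors in Gaussian noise. It is therefore continuous on $[0,\infty)$ \cite{GWSV}, and it tends to zero as $\lambda\to\infty$. Part (a) gives $\sigma^2(0)\ge1-\rho(1)\ge c_0/L^2$. Choose $\lambda$ with $\sigma^2:=\sigma^2(\lambda)=c_0/L^2$, and set $Y'=(Y,O_\lambda)$. From now on $\rho$ and $\zeta$ refer to $Y'$.

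Given $O_\lambda$ alone, $G$ is Gaussian with a deterministic variance $\tau^2\le1$. Put $x=C\sqrt{\log L}$. If $|u|\tau\ge1/x$, apply (a) conditionally on $O_\lambda$ to get $1-\rho(u)\ge c_0/(x^2L^2)$.

Suppose that $|u|\tau<1/x$. Both $G-\E[G\mid O_\lambda]$ and $\widetilde G-\E[G\mid O_\lambda]$ have law $\mathcal N(0,\tau^2)$. Hence $\E\zeta^2\mathbf 1(|\zeta|>x\tau)\le Ce^{-cx^2}\le\sigma^2$. Since $\E\zeta^2=2\sigma^2$,
\[
1-\rho(u)\ge\frac{u^2}4\,\E\zeta^2\mathbf 1(|\zeta|\le x\tau)\ge\frac{c_0u^2}{4L^2}.
\]
The two cases prove (c). \qed

\subsection*{Appendix D: The Proof of Lemma \ref{fourier}}
Let $\mathcal B$ be the ball of radius $D^3$, whose volume is at most $D^{4k}$. We have $\E|W|^2\le2D^3$, and $\beta_2(e)\le2\sqrt D$ by Lemma \ref{score}(b). The Cauchy--Schwarz and Markov inequalities give
\[
\E\int_{\mathcal B^c}|\partial_eg_Y|=\E|\ip se|\mathbf 1(W\notin\mathcal B)\le2\sqrt D\,(2D^{-3})^{1/2}\le1 .
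\]
Fix a Schwartz function $\chi$ on $\R$ with $0\le\widehat\chi\le1$ and $\widehat\chi=1$ on $[-1,1]$. Put $g_Y^\flat(w)=\int g_Y(w-ze/R)\chi(z)\,dz$. Then $\|\partial_eg_Y^\flat\|_1\le R\|\chi'\|_1$.

The Fourier transform of $g_Y-g_Y^\flat$ vanishes where $|\ip\omega e|\le R$, and elsewhere its modulus is at most $|\widehat g_Y|$. By independence,
\[
\E|\widehat g_Y(\omega)|\le e^{-|\omega|^2/(2\kappa)}\prod_j\rho_j(\ip{a_j}\omega)^{1/2}.
\]
Fourier inversion and the hypothesis now yield
\[
\E\sup_w|\partial_e(g_Y-g_Y^\flat)(w)|\le D^{4k}D^3D^{-12k}+\int_{|\omega|>D^3}|\omega|e^{-|\omega|^2/(2D)}d\omega\le2D^{-5k}.
\]
In the last step we bounded the integral by $e^{-D^5/4}(CD)^{k+2}$ and used $k\le D$ and $D\ge C$. Multiplying by the volume of $\mathcal B$ and adding the three contributions gives $\beta_1(e)\le R\|\chi'\|_1+2$. \qed

\end{document}
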